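# Minimax Dynamic Regret for CVaR-sensitive Online Portfolio Selection: The Separate Prices of Portfolio Drift and Value-at-Risk Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In CVaR-sensitive online portfolio selection, an investor tracks the portfolio of least conditional value at risk (CVaR) from one bounded return vector per round. For $M$ assets, $T$ rounds and tail level $\alpha$, Liang et al. [2021] bounded the dynamic regret by a gradient norm, which can be as large as $\sqrt M/\alpha$, times $\sqrt{T(1+P_T+Q_T)}$. Here $P_T$ and $Q_T$ are the path lengths of the optimal portfolio and of its value at risk.

For $\alpha\le 1/2$ and without news, we show that the minimax regret is $\min\{T,\sqrt{T(\ln M+\sqrt M P_T+Q_T)/\alpha}\}$ up to universal constants. This holds when return distributions may depend on the past, and within a factor $\ln^2T$ for independent returns.

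In regular markets, which include those where every portfolio's loss density is bounded above and is bounded below near the value at risk, we improve the exponent. For fixed $M$, $\alpha$ and regularity constant, the regret is $\tilde O(\sqrt{T(1+P_T)}+T^{1/3}Q_T^{2/3})$. This is optimal up to logarithms when $\alpha\le1/2$ and the regularity constant is at least $18/\alpha$. One method attains both rates without knowing the path lengths. We also bound the regret in terms of the accuracy of a news forecast.

## 1 Introduction

CVaR is the average loss over the worst $\alpha$-fraction of outcomes. When the return distribution changes over time, so does the portfolio of least CVaR, and tracking it is the CVaR-sensitive online portfolio selection (CS-OLPS) problem. Liang et al. [2021, Theorem 4.1] bound the dynamic regret of their news-driven method CAND by

$$O\big(G\sqrt{T(1+P_T+Q_T)}\big)-v\delta. \tag{1}$$

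Here $G$ bounds the gradients, and $v\delta$ is a credit for the rounds in which CAND accepts the news. Their printed $G$ has order $1/\alpha$, but the Euclidean norm of a gradient can have order $\sqrt M/\alpha$. Our lower bound shows that dependence on $M$ is unavoidable, so we compare with the latter value.

The two path lengths in (1) play different roles. Suppose that each day's news shifts the losses of all assets by the same amount. The optimal portfolio never moves, but its value at risk (VaR) moves daily, and the leading term of (1) is linear in $T$. Yet the investor only has to choose a portfolio, and the VaR is an auxiliary variable.

Improving (1) thus involves three challenges. (**CH1**) *Large gradients should occur only in rare tail events, but a badly placed VaR estimate makes them frequent.* (**CH2**) *The risk is often curved in the VaR variable and flat in the portfolio, so fast rates for curved losses do not apply.* (**CH3**) *To show that $Q_T$ is needed at all, one must hide a portfolio that is optimal in every round.*

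We propose **T**hreshold-**O**ffset **P**ortfolio **S**election (**TOPS**). Our contributions, all for bounded returns, are as follows.

1. We prove regret $O(\sqrt{T(\ln M+\sqrt MP_T+Q_T)/\alpha})$ in every market (for CH1). This improves the leading term of (1) by a factor of order at least $M^{1/4}/\sqrt\alpha$. If news supplies ranges that contain the returns, $T$ is replaced by a known bound on the sum of their squared widths, and $Q_T$ by the movement of the VaR relative to these ranges.
2. In regular markets (Definition 3.3), we reduce the price of VaR drift from $\sqrt{TQ_T}$ to $T^{1/3}Q_T^{2/3}$, up to a logarithm and factors depending on $\alpha$ and the regularity constant (for CH2).
3. For $\alpha\le1/2$, we prove lower bounds for both rates (for CH3). The first matches up to constants. The second matches up to logarithms for fixed $M$, $\alpha$ and regularity constant at least $18/\alpha$. The $Q_T$ terms are necessary even when $P_T=0$.

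## 2 Related Work

Sequential CVaR methods usually build on the variational formula of Rockafellar and Uryasev [2000]; see Uziel and El-Yaniv [2018] and Cardoso and Xu [2019]. The closest work is Liang et al. [2021], which applies the step-size ensemble of Zhang et al. [2018] to this formula. The scaling $\alpha^{-1/2}$ is known for stationary optimization [Levy et al., 2020] and reinforcement learning [Chen, 2026].

Wang et al. [2024; 2025] study non-stationary CVaR learning with several samples per round, under budgets on the variation of the whole distribution or cost function. The budgets $P_T$ and $Q_T$ constrain only the optimum. Chen et al. [2026] control the empirical CVaR of a trajectory, which is a different objective.

Dynamic regret of order $T^{1/3}(\text{path length})^{2/3}$ is known for squared, strongly convex and exp-concave losses [Baby and Wang, 2019; 2022; Zhang et al., 2025; Li et al., 2026]. Our losses have none of these properties, and this rate is impossible here for $P_T$. To our knowledge, no earlier CVaR bound gives the two path lengths different exponents.

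We use several existing ideas.

- The first module uses optimistic mirror descent [Chiang et al., 2012; Rakhlin and Sridharan, 2013], a shifted entropy [Buchbinder et al., 2012] and the ensemble of Zhang et al. [2018]. Measuring movement relative to a forecast is in the spirit of Hall and Willett [2013].
- The second module uses Haar features for paths [Zhang et al., 2023; Jacobsen and Orabona, 2024], Laplace wavelet priors [Agapiou and Wang, 2024], projected exponential weights [van der Hoeven et al., 2018; Zhang et al., 2025] and the central condition [van Erven et al., 2015].
- The lower bounds use Fano's method [Gerchinovitz et al., 2020], moment matching [Lepski et al., 1999], and a hidden drift inspired by the insider of Kyle [1985].

## 3 Methodology

We first fix the model and then describe the three modules of TOPS.

### 3.1 Problem Settings and Preliminaries

Let $M,T\ge2$ and $\alpha\in(0,1]$, and let $\mathcal W\subset\mathbb R^M$ be the simplex. Given returns $r_t\in[C_1,C_2]^M$ with $C_1<C_2$, we work with the losses $X_t=(C_2\mathbf 1-r_t)/(C_2-C_1)\in[0,1]^M$. Multiplying regret and $Q_T$ by $C_2-C_1$ restores the original units.

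Let $\mathcal F_t$ contain everything determined before $X_t$ is drawn, including any hidden market state, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The investor sees only past returns and the news released so far. A market is *independent* if the conditional laws of the $X_t$ are fixed in advance. We write $\operatorname{clip}$ for coordinatewise projection onto $[0,1]$, and $c$ for positive universal constants.

**Definition 3.1** (CVaR)**.** *Let*
$$\ell_t(w,z)=z+\tfrac1\alpha[w^\top X_t-z]_+,\qquad F_t=\mathbb E_t\ell_t,\qquad \mathrm{CVaR}_t(w)=\min_zF_t(w,z).$$

For $w\in\mathcal W$, clipping the threshold $z$ never increases $\ell_t(w,z)$.

**Definition 3.2** (Regret)**.** *Let $(w_t^*,z_t^*)$ be any $\mathcal F_t$-measurable minimizer of $F_t$ on $\mathcal W\times[0,1]$. For a method with outputs $(w_t,z_t)$, put*
$$R_T=\sum_t\big(\mathrm{CVaR}_t(w_t)-\mathrm{CVaR}_t(w_t^*)\big),\qquad \bar R_T=\sum_t\big(F_t(w_t,z_t)-\mathrm{CVaR}_t(w_t^*)\big),$$
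$$P_T=\sum_{t\ge2}\|w_t^*-w_{t-1}^*\|_2,\qquad Q_T=\sum_{t\ge2}|z_t^*-z_{t-1}^*|.$$

The quantity $R_T$ is the pseudo-CVaR dynamic regret of Liang et al. [2021], and $0\le R_T\le\min\{T,\bar R_T\}$. We read their optimal auxiliary parameter as the VaR $z_t^*$. Minimizing the realized loss instead would typically make $Q_T$ linear even for i.i.d. returns.

**Definition 3.3** (Regular market)**.** *For $K\ge1$, a market is $K$-regular if, almost surely, for every $t$ and $w\in\mathcal W$ there is $V=V_t(w)\in[0,1]$ with*
$$K^{-1}(z-V)^2\ \le\ \alpha\big(F_t(w,z)-\mathrm{CVaR}_t(w)\big)\ \le\ K(z-V)^2.$$
*The left inequality is required for $z\in[0,1]$, and the right one for all real $z$.*

Suppose every portfolio's conditional loss density is at most $\bar f$ everywhere, and at least $\underline f$ within distance $d_0\le1$ of its VaR. The second derivative of $\alpha F_t(w,\cdot)$ is this density. Integrating twice, and using convexity beyond distance $d_0$, gives regularity with

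$$K=\max\{1,\ \bar f/2,\ 2/(\underline f d_0)\}. \tag{2}$$

Regularity allows $\mathrm{CVaR}_t$ to be linear in $w$.

**Definition 3.4** (News forecast)**.** *A forecast supplies $m_t\in[0,1]^M$ and $\epsilon_t\in(0,1]$ before round $t$, where $\sum_t\epsilon_t^2\le\mathcal E$ for a known number $\mathcal E$. It predicts, possibly wrongly, that $m_t\le X_t\le m_t+\epsilon_t\mathbf 1$. Put*
$$\tilde X_t=\operatorname{clip}\frac{X_t-m_t}{\epsilon_t},\qquad y_t^*=\operatorname{clip}\frac{z_t^*-m_t^\top w_t^*}{\epsilon_t},$$
$$\tilde Q_T=\sum_{t\ge2}|y_t^*-y_{t-1}^*|,\qquad \Gamma_T=\sum_t\mathbb E_t\|X_t-m_t-\epsilon_t\tilde X_t\|_\infty .$$

The *trivial forecast* $m_t=0$, $\epsilon_t=1$ has $\mathcal E=T$, $\tilde Q_T=Q_T$ and $\Gamma_T=0$.

### 3.2 Overview of TOPS

The offset module handles arbitrary markets and uses the news. The curvature module exploits regularity. The aggregation module combines copies of the two, so that TOPS needs no knowledge of $P_T$, $Q_T$ or $K$.

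### 3.3 Offset Module

This module writes the threshold as $z=m_t^\top w+\epsilon_ty$ and learns $x=(w,y)$ from the convex loss
$$\tilde\ell_t(w,y)=m_t^\top w+\epsilon_t\big(y+\tfrac1\alpha[w^\top\tilde X_t-y]_+\big).$$
Let $\mathcal X=\mathcal W\times[0,1]$, let $\mathbf j=(\mathbf 0,1)$, and let $B$ be the Bregman divergence of
$$\psi(w,y)=\sum_i(w_i+1/M)\ln(1+Mw_i)+y^2/2.$$

**Algorithm 1.** Given $\beta\in(0,1]$, set $\kappa=\ln(e/\beta)$ and $\gamma=\sqrt{\alpha\kappa/\mathcal E}$. For $1\le h\le\lceil\log_4(3MT)\rceil$, set $\eta_h=2^h\gamma$ and $v_1^h=(\mathbf 1/M,0)$. In round $t$, let $\rho_t=\epsilon_t/\alpha$ and $\hat g_t=(m_t,\epsilon_t)$, and do the following.

1. For each $h$, compute $\hat x_t^h=\arg\min_{x\in\mathcal X}\{\eta_h\langle\hat g_t,x\rangle+B(x,v_t^h)\}$. Put $x_t^h=\hat x_t^h+o_t^h\mathbf j$, where $o_t^h=\min\{2,\eta_h\rho_t\}$.
2. Form probabilities $b_t^h\propto2^{-h}\exp\big(-\gamma\sum_{i<t}\langle g_i,x_i^h\rangle-\gamma\langle\hat g_t,x_t^h\rangle\big)$, and put $\bar x_t=\sum_hb_t^hx_t^h$.
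3. Put $x_t=(w_t,y_t)=\bar x_t+6\gamma\rho_t\mathbf j$. Output $w_t$ and $z_t=\operatorname{clip}(m_t^\top w_t+\epsilon_ty_t)$.
4. Observe $X_t$. Put $I_t=\mathbb 1\{w_t^\top\tilde X_t>y_t\}$ and $g_t=\hat g_t+\rho_tI_t(\tilde X_t,-1)$.
5. For each $h$, update $v_{t+1}^h=\arg\min_{x\in\mathcal X}\{\eta_h\langle g_t,x\rangle+B(x,v_t^h)\}$.

The offsets in steps 1 and 3 rest on the identity

$$\langle g_t,\mathbf j\rangle=\epsilon_t-\rho_tI_t. \tag{3}$$

Raising the threshold costs a little in every round and earns $1/\alpha$ times as much in a tail event. This gain cancels the second-order terms of the analysis, which are all proportional to $I_t$.

### 3.4 Curvature Module

Let $n=\lceil\log_2T\rceil+1$. For each dyadic interval $J\subseteq\{1,\dots,2^{n-1}\}$ with $|J|\ge2$, let $\phi_J$ equal $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. Include also $\phi_0\equiv1$. Exactly $n$ of these functions are nonzero at each $t$. Coefficients $\theta_J=(\theta_J^w,\theta_J^z)\in\mathbb R^M\times\mathbb R$ describe the path
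$$(w_t(\theta),z_t(\theta))=\sum_J\phi_J(t)\theta_J.$$
Write $f_t=\alpha\ell_t$, viewed as a convex function on $\mathbb R^{M+1}$.

**Algorithm 2.** Given $\lambda,\sigma,s>0$, let $p_1$ be the product prior in which $\theta_J^w\sim N(0,\frac{\sigma^2}{nM}I_M)$ and $\theta_J^z$ has density $e^{-|x|/s}/(2s)$. In round $t$, do the following.

1. Let $\nu_t$ minimize $\Phi_t(\nu)=\ln\mathbb E_{p_t}e^{\nu^\top w_t(\theta)}-\min_i\nu_i$ over $\mathbb R^M$. Put $\tilde p_t\propto p_te^{\nu_t^\top w_t(\theta)}$.
2. Output $w_t=\mathbb E_{\tilde p_t}w_t(\theta)$ and $z_t=\mathbb E_{\tilde p_t}\operatorname{clip}z_t(\theta)$.
3. Observe $X_t$ and put $p_{t+1}\propto\tilde p_t\exp\big(-\lambda f_t(w_t(\theta),z_t(\theta))\big)$.

Appendix B shows that these steps are well defined and that $w_t\in\mathcal W$. The Gaussian prior produces the rate in $P_T$, and the Laplace prior the rate in $Q_T$. All the densities are log-concave. We treat their integrals as exact and do not analyze numerical approximation.

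### 3.5 Aggregation Module

Consider methods with outputs $(w_t^k,z_t^k)\in\mathcal W\times[0,1]$ and prior probabilities $\omega_k$. This module averages their outputs with weights proportional to
$$\omega_k\exp\Big(-\sqrt{\alpha/T}\sum_{i<t}\ell_i(w_i^k,z_i^k)\Big).$$

**Lemma 3.1.** *For every $k$, the aggregate satisfies*
$$\mathbb ER_T\le2\,\mathbb E\bar R_T^k+\big(1+2\ln(1/\omega_k)\big)\sqrt{T/\alpha},$$
*where $\bar R_T^k$ is the value of $\bar R_T$ for method $k$.*

TOPS gives prior probability $1/3$ to each of two copies of Algorithm 1 with $\beta=1$. One uses the trivial forecast and the other uses the news forecast, if there is one. The remaining $1/3$ is divided equally among the copies of Algorithm 2 with
$$\lambda=2^{-i},\qquad\sigma^2=2^jn\sqrt{M/T},\qquad s=2^kT^{-1/3},\qquad1\le i,j,k\le n+2.$$

## 4 Theoretical Analysis

We state two upper bounds and then the lower bounds. The proofs are in the appendices.

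**Theorem 4.1.** *In every market and for every forecast, Algorithm 1 satisfies, with probability at least $1-\beta$,*

$$R_T\le\bar R_T\le11\sqrt{\frac{\mathcal E}{\alpha}\Big(2\ln(1+M)+\sqrt M\,P_T+\tilde Q_T+\ln\frac e\beta\Big)}+\frac{2\Gamma_T}{\alpha}. \tag{4}$$

*Moreover, $\mathbb E\bar R_T$ is at most the expectation of the right side.*

**Theorem 4.2.** *Let $\bar P=\mathbb EP_T$ and $\bar Q=\mathbb EQ_T$.*

*(a) In every market, TOPS satisfies*
$$\mathbb ER_T\le c\sqrt{T(\ln M+\sqrt M\bar P+\bar Q)/\alpha}.$$
*Its expected regret is also at most $4\sqrt{T/\alpha}$ plus twice the expected right side of (4) for its news forecast, with $\beta=1$.*

*(b) In every $K$-regular market, TOPS satisfies*
$$\mathbb ER_T\le\frac{cK^3\ln T}{\alpha}\Big(\sqrt{MT(1+\bar P)}+T^{1/3}\bar Q^{2/3}\Big).$$

Let $\mathcal M(P,Q)$ be the class of markets without news that admit optimal pairs with $P_T\le P$ and $Q_T\le Q$ almost surely.

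**Theorem 4.3.** *Let $\alpha\le1/2$ and $P,Q\ge0$, and put*
$$\mathcal R=\min\Big\{T,\sqrt{T(\ln M+\sqrt MP+Q)/\alpha}\Big\}.$$
*For every method, possibly randomized and knowing $P$ and $Q$, the class $\mathcal M(P,Q)$ contains:*

*(a) a market with $\mathbb ER_T\ge c\mathcal R$;*

*(b) an independent market with $\mathbb ER_T\ge c\mathcal R/\ln^2T$;*

*(c) an independent $(18/\alpha)$-regular market with*
$$\mathbb ER_T\ge\frac c{\ln^2T}\min\Big\{T,\ \sqrt{T(1+P)/\alpha}+T^{1/3}(Q/\alpha)^{2/3}\Big\}.$$

These theorems have three consequences.

First, for $\alpha\le1/2$ the minimax expected regret over $\mathcal M(P,Q)$ is $\Theta(\mathcal R)$, simultaneously in all five parameters. In particular, a slowly moving optimal portfolio does not suffice for sublinear regret: the regret can be linear with $P_T=0$.

Second, fix $M$, $\alpha\le1/2$ and $K\ge18/\alpha$. For $P,Q\le T$, the minimax regret over the $K$-regular markets in $\mathcal M(P,Q)$ is
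$$\tilde\Theta\big(\sqrt{T(1+P)}+T^{1/3}Q^{2/3}\big).$$
With $P=O(1)$, VaR drift up to $T^{1/4}$ therefore costs at most a logarithmic factor. For $Q=\sqrt T$, the rate falls from $T^{3/4}$ in (1) to $T^{2/3}$.

Third, news can remove VaR drift altogether. Suppose $X_t=m_t+\epsilon_t\tilde X_t$, where $m_t$ is a multiple of $\mathbf 1$ and $\tilde X_t$ has a fixed conditional law on $[0,1]^M$. Then one can take $P_T=\tilde Q_T=\Gamma_T=0$, so Algorithm 1 has expected regret $O(\sqrt{\mathcal E\ln M/\alpha})$ even if $Q_T$ is linear. We do not reproduce the term $-v\delta$ in (1), which depends on CAND's own trajectory and can be zero. CAND can, however, be added to the pool in Lemma 3.1.

## 5 Conclusions and Future Work

For $\alpha\le1/2$, we determined the minimax dynamic regret of CS-OLPS under budgets on portfolio drift and VaR drift. We also showed that regularity lowers the exponent of the second cost while leaving that of the first unchanged. Three questions remain open: the exact logarithmic factor for independent markets, the optimal dependence on $M$, $\alpha$ and $K$ in regular markets, and whether the faster rate is attainable with updates as cheap as those of Algorithm 1.

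## Appendix A: Proof of Theorem 4.1

Put $u_t=(w_t^*,y_t^*)$ and $A=2\ln(1+M)+\sqrt MP_T+\tilde Q_T$. Note that $A\le3MT$.

**Step 1: linearization.** For $w\in\mathcal W$ and real $y$,
$$|\ell_t(w,m_t^\top w+\epsilon_ty)-\tilde\ell_t(w,y)|\le\|X_t-m_t-\epsilon_t\tilde X_t\|_\infty/\alpha.$$
Clipping $z$ does not increase $\ell_t$, and clipping $y$ does not increase $\tilde\ell_t$. Since $g_t$ is a subgradient of $\tilde\ell_t$ at $x_t$,

$$\bar R_T\le\sum_t\mathbb E_t\langle g_t,x_t-u_t\rangle+2\Gamma_T/\alpha. \tag{5}$$

**Step 2: one step size.** Fix $h$ and omit it from $\eta_h$, $\hat x_t^h$, $v_t^h$ and $o_t^h$. The optimality conditions of the two mirror steps give
$$\eta\langle\hat g_t,\hat x_t-v_{t+1}\rangle\le B(v_{t+1},v_t)-B(v_{t+1},\hat x_t),$$
$$\eta\langle g_t,v_{t+1}-u_t\rangle\le B(u_t,v_t)-B(u_t,v_{t+1})-B(v_{t+1},v_t).$$
Hence
$$\langle g_t,\hat x_t-u_t\rangle\le\frac{B(u_t,v_t)-B(u_t,v_{t+1})}\eta+\Big[\langle g_t-\hat g_t,\hat x_t-v_{t+1}\rangle-\frac{B(v_{t+1},\hat x_t)}\eta\Big].$$

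Write $\hat x_t-v_{t+1}=(\Delta w,\Delta y)$. The Hessian of $\psi$ in $w$ is $\operatorname{diag}(1/(w_i+1/M))$, and $\sum_i(w_i+1/M)=2$. By Cauchy–Schwarz,
$$B(v_{t+1},\hat x_t)\ge\tfrac14\|\Delta w\|_1^2+\tfrac12\Delta y^2.$$
As $\Delta w$ has coordinate sum zero, the inner product in the bracket is at most $\rho_tI_t(\frac12\|\Delta w\|_1+|\Delta y|)$. The bracket is therefore at most both $2\rho_tI_t$ and $\frac34\eta\rho_t^2I_t$, and so at most $o_t\rho_tI_t$. By (3),
$$\langle g_t,x_t^h-u_t\rangle\le\frac{B(u_t,v_t)-B(u_t,v_{t+1})}\eta+\frac{\eta\epsilon_t^2}\alpha .$$

Since $B(u_1,v_1)=\psi(u_1)-\psi(v_1)$,
$$\sum_t\big(B(u_t,v_t)-B(u_t,v_{t+1})\big)\le\psi(u_T)-\psi(v_1)-\sum_{t\ge2}\langle\nabla\psi(v_t),u_t-u_{t-1}\rangle.$$
Here $\psi(u_T)-\psi(v_1)\le2\ln(1+M)$ and $|\partial_y\psi|\le1$. Up to a multiple of $\mathbf 1$, the gradient in $w$ is $(\ln(1+Mw_i))_i$. Its Euclidean norm is at most $\sqrt M$, because $\ln^2(1+x)\le x$ for $x\ge0$. The last display is thus at most $A$, and

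$$\sum_t\langle g_t,x_t^h-u_t\rangle\le A/\eta_h+\eta_h\mathcal E/\alpha. \tag{6}$$

**Step 3: combining step sizes.** Let $W_t=\sum_h2^{-h}\exp(-\gamma\sum_{i<t}\langle g_i,x_i^h\rangle)$. Then
$$\frac{W_{t+1}}{W_t}=\frac{\sum_hb_t^he^{-\gamma\langle g_t-\hat g_t,x_t^h\rangle}}{\sum_hb_t^he^{\gamma\langle\hat g_t,x_t^h\rangle}}.$$
The numbers $\langle g_t-\hat g_t,x_t^h\rangle$ lie in $[-3\rho_tI_t,\rho_tI_t]$. Hoeffding's lemma for the numerator and Jensen's inequality for the denominator give
$$\ln(W_{t+1}/W_t)\le-\gamma\langle g_t,\bar x_t\rangle+2\gamma^2\rho_t^2I_t.$$
Summing and using $W_1\le1$, we get
$$\sum_t\langle g_t,\bar x_t-x_t^h\rangle\le h/\gamma+2\gamma\sum_t\rho_t^2I_t.$$
Put $x_t'=\bar x_t+2\gamma\rho_t\mathbf j$ and $d_t=\langle g_t,x_t'-u_t\rangle$. By (3) and (6), on every sample path and for every $h$,

$$\sum_td_t\le A/\eta_h+h/\gamma+(\eta_h+2\gamma)\mathcal E/\alpha. \tag{7}$$

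**Step 4: concentration.** Up to an $\mathcal F_t$-measurable term, $d_t$ equals
$$Z_t=\rho_tI_t\langle(\tilde X_t,-1),x_t'-u_t\rangle.$$
If $I_t=1$, then $6\gamma\rho_t\le y_t<1$ and $x_t'\in\mathcal X$. Hence $|Z_t|\le2\rho_tI_t$ and $|\gamma Z_t|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{\gamma(\mathbb E_td_t-d_t)}\le e^{4\gamma^2\rho_t^2\mathbb E_tI_t}.$$
So $\Xi=\sum_t(\mathbb E_td_t-d_t-4\gamma\rho_t^2\mathbb E_tI_t)$ satisfies $\mathbb Ee^{\gamma\Xi}\le1$. It follows that $\mathbb E\Xi\le0$, and that $\Xi\le\kappa/\gamma$ with probability at least $1-\beta$.

As $x_t=x_t'+4\gamma\rho_t\mathbf j$, identity (3) gives
$$\sum_t\mathbb E_t\langle g_t,x_t-u_t\rangle\le\sum_td_t+\Xi+4\gamma\mathcal E/\alpha.$$
By (7), together with $h\le2^{h-1}$ and $\kappa\ge1$, the right side is at most
$$\sqrt{\frac{\mathcal E}\alpha}\Big(\frac A{2^h\sqrt\kappa}+5\cdot2^h\sqrt\kappa\Big)+\Xi-\frac\kappa\gamma.$$
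Take the least $h\ge1$ with $4^h\kappa\ge A$. It belongs to the grid, and it makes the parenthesis at most $11\sqrt{A+\kappa}$. With (5), this proves both assertions. ∎

## Appendix B: Proofs of Lemma 3.1 and Theorem 4.2

**Proof of Lemma 3.1.** If $\alpha T<1$, then $R_T\le T\le\sqrt{T/\alpha}$. Otherwise $\tau=\sqrt{\alpha/T}\le\alpha$. Let $\hat\ell_t$ be the weighted average of the methods' losses, which lie in $[0,1/\alpha]$. Applying $e^{-x}\le1-x+x^2/2$ for $x\ge0$ to the total weight gives
$$\Big(1-\frac\tau{2\alpha}\Big)\sum_t\hat\ell_t\le\sum_t\ell_t(w_t^k,z_t^k)+\frac{\ln(1/\omega_k)}\tau.$$
By convexity, $\ell_t(w_t,z_t)\le\hat\ell_t$. Take expectations and use $\sum_t\mathrm{CVaR}_t(w_t^*)\le T$ to obtain
$$\tfrac12\mathbb E\bar R_T\le\mathbb E\bar R_T^k+\frac{\tau T}{2\alpha}+\frac{\ln(1/\omega_k)}\tau.\qquad∎$$

Theorem 4.2(a) follows from this lemma, Theorem 4.1 and Jensen's inequality. For part (b) we use three published facts.

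- Marginals of log-concave functions are log-concave [Prékopa, 1973].
- If a random vector $\vartheta$ has a log-concave density with respect to a centered Gaussian measure $\mathcal G$, then $\mathbb E\varphi(\vartheta-\mathbb E\vartheta)\le\int\varphi\,d\mathcal G$ for every convex $\varphi$ [Hargé, 2004].
- If $\varphi$ is $\sigma$-Lipschitz and $\xi\sim N(0,1)$, then $\ln\mathbb Ee^{r\varphi(\xi)}\le r\mathbb E\varphi(\xi)+r^2\sigma^2/2$ for all real $r$ [Boucheron et al., 2013, Theorem 5.5].

We also use that $\mathbb E\varphi(\sigma\xi)$ is nondecreasing in $\sigma\ge0$ for convex $\varphi$.

**Algorithm 2 is well defined.** We have $f_t(w,z)\ge\alpha w^\top X_t$. So each density is at most $p_1$ times the exponential of an affine function of $\theta^w$, and all required integrals are finite.

Under $p_t$, the vector $w_t(\theta)$ has full support. By compactness, the probability that $u^\top w_t(\theta)\ge2$ is bounded away from zero over unit vectors $u$. Hence $\Phi_t(\nu)\ge\|\nu\|_2-O(1)$, and a minimizer exists. Its optimality condition says that $w_t$ is a supergradient of $\nu\mapsto\min_i\nu_i$. Therefore $w_t\in\mathcal W$.

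Define
$$\mu_t=-\frac1\lambda\ln\mathbb E_{\tilde p_t}\exp\big(-\lambda f_t(w_t(\theta),z_t(\theta))\big).$$
The next two lemmas bound this quantity from both sides.

**Lemma B.1.** *In a $K$-regular market,*
$$\mathbb E\sum_t\big(\mu_t-\alpha\mathrm{CVaR}_t(w_t^*)\big)\le\frac1\lambda\Big(\frac{n^2M(1+\bar P)}{2\sigma^2}+\frac{n(1+\bar Q)}s\Big)+KT(\sigma^2+2ns^2).$$

*Proof.* Fix a sample path. Extend $(w_t^*,z_t^*)$ constantly beyond $T$, and let $\theta^*$ be its coefficients. Then $\theta_0^*$ is the mean of the path, and $\theta_J^*$ is half the difference between its means on the two halves of $J$.

Thus $\|\theta_J^{*w}\|_2$ and $|\theta_J^{*z}|$ are at most $1$, and for $J\neq0$ they are also at most the respective path lengths within $J$. Intervals of equal length are disjoint, so
$$\sum_J\|\theta_J^{*w}\|_2^2\le n(1+P_T),\qquad\sum_J|\theta_J^{*z}|\le n(1+Q_T).$$
Let $q$ be $p_1$ translated by $\theta^*$. It follows that
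$$\mathrm{KL}(q\|p_1)\le\frac{n^2M(1+P_T)}{2\sigma^2}+\frac{n(1+Q_T)}s.$$

Since $\mathbb E_qw_t(\theta)=w_t^*\in\mathcal W$,
$$\mathrm{KL}(q\|\tilde p_t)-\mathrm{KL}(q\|p_t)\le\Phi_t(\nu_t)\le\Phi_t(0)=0.$$
Also $\mathrm{KL}(q\|p_{t+1})-\mathrm{KL}(q\|\tilde p_t)=\lambda(\mathbb E_qf_t-\mu_t)$. Summing gives
$$\sum_t\mu_t\le\sum_t\mathbb E_qf_t+\mathrm{KL}(q\|p_1)/\lambda.$$

Under $q$, the variable $X_t^\top(w_t(\theta)-w_t^*)$ is a centered Gaussian of variance at most $\sigma^2$. Independently of it, $\zeta=z_t(\theta)-z_t^*$ has a fixed centered law of variance $2ns^2$. By convexity,
$$\mathbb E_qf_t\le\mathbb E_{\xi,\zeta}f_t(w_t^*,z_t^*+\zeta-\sigma\xi).$$
The right side depends only on $(w_t^*,z_t^*,X_t)$. Regularity forces $z_t^*=V_t(w_t^*)$, so its conditional expectation is at most $\alpha\mathrm{CVaR}_t(w_t^*)+K(\sigma^2+2ns^2)$. ∎

**Lemma B.2.** *In a $K$-regular market, if $\lambda\le1/(8K)$, then*
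$$\mathbb E_t\mu_t-\alpha\mathrm{CVaR}_t(w_t^*)\ge\frac\alpha{4K^2}\big(F_t(w_t,z_t)-\mathrm{CVaR}_t(w_t^*)\big)-2K\sigma^2.$$

*Proof.* Write $(w,z)=(w_t(\theta),z_t(\theta))$, and let $\tilde{\mathbb E}$ integrate over $\theta\sim\tilde p_t$. Put $V=V_t(w_t)$, $z'=\operatorname{clip}((z+V)/2)$, and
$$Y=f_t(w_t,z')-f_t(w_t,V),\qquad Y'=f_t(2w_t-w,V)-f_t(w_t,V).$$
The midpoint of $(w,z)$ and $(2w_t-w,V)$ is $(w_t,(z+V)/2)$. By convexity and clipping,
$$f_t(w,z)\ge f_t(w_t,V)+2Y-Y'.$$
This separates the threshold error $Y$ from the portfolio error $Y'$. By Cauchy–Schwarz,

$$\mu_t\ge f_t(w_t,V)-\frac1{2\lambda}\ln\tilde{\mathbb E}e^{-4\lambda Y}-\frac1{2\lambda}\ln\tilde{\mathbb E}e^{2\lambda Y'}. \tag{8}$$

*Threshold error.* For fixed $\theta$, we have $|Y|\le|z'-V|\le1$ and $\mathbb E_tY\ge(z'-V)^2/K$. Thus
$$\mathbb E_te^{-4\lambda Y}\le1-\Big(\frac{4\lambda}K-16\lambda^2\Big)(z'-V)^2\le1-\frac{2\lambda}K(z'-V)^2.$$
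Now use, in order, $\ln x\le x-1$, then $|z'-V|\ge|\operatorname{clip}z-V|/2$ with Jensen's inequality, and then regularity:
$$-\frac1{2\lambda}\mathbb E_t\ln\tilde{\mathbb E}e^{-4\lambda Y}\ge\frac{\tilde{\mathbb E}(z'-V)^2}K\ge\frac{(z_t-V)^2}{4K}\ge\frac{\alpha\big(F_t(w_t,z_t)-\mathrm{CVaR}_t(w_t)\big)}{4K^2}.$$

*Portfolio error.* Fix $X_t$ and put $a=X_t^\top w_t-V$. Then
$$Y'=[a-X_t^\top(w-w_t)]_+-[a]_+,$$
so $e^{2\lambda Y'}$ is a convex function of $\theta^w-\tilde{\mathbb E}\theta^w$. The density $\tilde p_t$ is the Gaussian prior on $\theta^w$ times a jointly log-concave function of $\theta$. By Prékopa's theorem, the marginal of $\theta^w$ has a log-concave density with respect to that prior.

Under the prior, $X_t^\top w_t(\theta)$ has variance at most $\sigma^2$. Hargé's inequality and Gaussian concentration therefore give
$$\frac1{2\lambda}\ln\tilde{\mathbb E}e^{2\lambda Y'}\le\mathbb E_\xi\big([a+\sigma\xi]_+-[a]_+\big)+\lambda\sigma^2.$$
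The conditional expectation of the right side is
$$\alpha\,\mathbb E_\xi\big(F_t(w_t,V-\sigma\xi)-F_t(w_t,V)\big)+\lambda\sigma^2\le2K\sigma^2.$$

Insert both estimates into (8). The lemma follows because $\mathbb E_tf_t(w_t,V)=\alpha\mathrm{CVaR}_t(w_t)\ge\alpha\mathrm{CVaR}_t(w_t^*)$ and $4K^2\ge1$. ∎

**Proof of Theorem 4.2(b).** If $K>T$, the claim follows from $R_T\le T$. Otherwise the grid contains a copy of Algorithm 2 with $1/(16K)\le\lambda\le1/(8K)$ whose $\sigma^2$ and $s$ are within a factor of two of
$$n\sqrt{M(1+\bar P)/T}\qquad\text{and}\qquad\big((1+\bar Q)/T\big)^{1/3},$$
respectively. For this copy, Lemmas B.1 and B.2 give
$$\frac\alpha{4K^2}\mathbb E\bar R_T\le cKn\Big(\sqrt{MT(1+\bar P)}+T^{1/3}(1+\bar Q)^{2/3}\Big).$$
Lemma 3.1 doubles the resulting bound on $\mathbb E\bar R_T$ and adds at most $cn\sqrt{T/\alpha}$. Since $n\le c\ln T$ and $T^{1/3}\le\sqrt T$, the claim follows. ∎

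## Appendix C: Proof of Theorem 4.3

It suffices to prove a lower bound for each summand separately. Each construction splits the rounds into $N\le T$ consecutive blocks of length at most $L=2T/N$. When a market is drawn at random, some fixed draw has at least the average regret.

### C.1 Dimension and portfolio drift

Divide the assets into $m\ge2$ groups. In each block, choose one *good* group uniformly and independently. In each round, draw $U$ uniformly from $[0,1/2]$.

- With probability $1-\alpha/2$, every asset loses $U$.
- With probability $\alpha/2$, the assets in group $i$ lose $1/2+U/2+\xi_i/4$.

The $\xi_i$ are independent Bernoulli variables, of mean $1/2-\Delta$ for the good group and $1/2$ for the others.

Every portfolio has VaR $1/2-\alpha/(4-2\alpha)$, so $Q_T=0$. Its CVaR is a constant minus $\Delta/8$ times its weight on the good group. Formula (2) applies with $\bar f=2$, $\underline f=3/2$ and $d_0=\alpha/4$. Once the good groups are fixed, the market is therefore independent and $(18/\alpha)$-regular.

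Fix a round, and regard an asset drawn from $w_t$ as a guess of the good group. Let $\bar p$ be its success probability. If all coins in the current block were fair, that probability would be $1/m$. Convexity and data processing for the KL divergence give
$$\mathrm{kl}(\bar p,1/m)\le L\cdot\frac\alpha2\cdot\mathrm{kl}(\tfrac12-\Delta,\tfrac12)\le2\alpha L\Delta^2,$$
where $\mathrm{kl}$ is the Bernoulli divergence.

We have $\mathrm{kl}(3/4,1/m)\ge(\ln m)/6$. Indeed, the left side exceeds $0.13$ for $m=2$, and exceeds $\frac34\ln m-0.57$ for $m\ge3$. So the choice $\Delta=\min\{1/2,\sqrt{\ln m/(12\alpha L)}\}$ forces $\bar p\le3/4$, and
$$\mathbb ER_T\ge T\Delta/32\ge c\min\{T,\sqrt{TN\ln m/\alpha}\}.$$

Taking $m=M$ and $N=1$ gives the $\ln M$ term with $P_T=0$.

Next take two groups, each of size at least $M/3$, and let $w_t^*$ be uniform on the good group. Each switch has length at most $\sqrt{6/M}$. So $N=\min\{T,1+\lfloor P\sqrt{M/6}\rfloor\}$ is admissible, and it gives the $\sqrt MP$ term.

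### C.2 VaR drift in markets that depend on the past

We construct two markets with identically distributed observations and opposite constant optimal portfolios. We may assume $Q\ge1$, since otherwise the $\ln M$ term dominates. Put
$$N=\min\{T,\lfloor Q\rfloor\},\qquad a=\min\{1/12,(192\alpha L)^{-1/2}\}.$$

For $|x|\le1/3$, let $D_x$ give the points $0,\frac12,1$ the respective probabilities
$$1-\alpha(1+x),\qquad\tfrac\alpha2(1+3x),\qquad\tfrac\alpha2(1-x).$$
For a loss with this law, the objective in Definition 3.1 is piecewise linear in $z$. Its values at $z=0,\frac12,1$ are $(3+x)/4$, $(3-x)/4$ and $1$. Thus the CVaR is $(3-|x|)/4$, attained at $z=1/2$ if $x>0$ and at $z=0$ if $x\le0$.

Also $D_x=(1+xS)D_0$, where $S(0)=-\alpha/(1-\alpha)$, $S(\frac12)=3$ and $S(1)=-1$. Under $D_0$, we have $\mathbb ES=0$ and $\mathbb ES^2\le6\alpha$.

Let $U_t$ be the loss of asset 1. Start each block with $q=1/2$. Call a round *active* if $q\in[1/4,3/4]$ at its start. After an active round, replace $q$ by $q+aS(U_t)$; otherwise leave it unchanged. Every other asset loses $3/4-a/6$ in active rounds and $3/4$ in inactive rounds. The CVaR is then linear in $w$.

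- In market I, $U_t$ always has conditional law $D_0$.
- In market II, each block has an independent, hidden fair sign. In active rounds, $U_t$ has conditional law $D_{a/q}$ if the sign is positive and $D_{-a/(1-q)}$ if it is negative. In inactive rounds it has law $D_0$.

In market II, $q$ is the posterior probability of a positive sign, and the law of $U_t$ given the observations is $D_0$. Both claims follow by induction from
$$qD_{a/q}+(1-q)D_{-a/(1-q)}=D_0,\qquad qD_{a/q}(u)/D_0(u)=q+aS(u).$$
Hence the observations have the same law in both markets.

In inactive rounds all portfolios tie. In active rounds, asset 2 beats asset 1 by $a/6$ in market I. In market II we have $4a/3\le|x|\le4a$, so asset 1 beats all the others by at least $a/6$. Thus both markets admit $P_T=0$. In each, the optimal threshold makes at most one excursion per block, of height at most $1/2$, from its inactive value. So $Q_T\le N\le Q$.

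By Kolmogorov's maximal inequality, $q$ leaves $[1/4,3/4]$ within a block with probability at most $96\alpha a^2L\le1/2$. In an active round, the regrets of any portfolio in the two markets sum to at least $a/6$. One market therefore has
$$\mathbb ER_T\ge aT/24\ge c\min\{T,\sqrt{TQ/\alpha}\}.$$
Together with C.1, this proves (a).

### C.3 VaR drift in independent markets

Assume $Q>0$, recall that $n=\lceil\log_2T\rceil+1$, and let $0<a,d\le1/(6n)$. For $k\in\{0,\dots,n\}$, let $H_k$ be the law that is uniform on each of the following three intervals, with the stated masses:

- mass $\alpha(1-ka)$ on $[1/2,1]$;
- mass $\alpha na$ on the *window* $[1/2-nd,1/2]$;
- the remaining mass, which is at least $5/12$, on $[0,1/2-nd]$.

Under $H_k$, the point $1/2-kd$ is exceeded with probability exactly $\alpha$.

Put $c_0=ad/(4\pi^2)$. Define
$$g(u)=\frac d{4\pi}\sin\frac{\pi(1/2-u)}d-c_0$$
on the window, and $g(u)=-c_0$ elsewhere. This function is $\frac14$-Lipschitz and satisfies $|g|\le1/4$. For $U\sim H_k$, let asset 1 lose $1/4+U/2+g(U)$, and let all other assets lose $1/4+U/2-g(U)$.

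**The optimal portfolio.** Every portfolio's loss is an increasing function of $U$ with slope in $[1/4,3/4]$. Its CVaR is therefore its mean conditional on $U>1/2-kd$. Integrating the sine over $k$ half-periods, each of mass $\alpha a$, gives
$$\frac1\alpha\mathbb E\big[g(U)\mathbb 1\{U>1/2-kd\}\big]=\frac{ad}{2\pi^2}\sum_{i=1}^k(-1)^{i-1}-c_0=(-1)^{k+1}c_0.$$
So asset 1 is optimal for even $k$ and asset 2 for odd $k$, in both cases with gap $2c_0$.

In the *even* market, each block independently draws an even $k$ with probability $2^{1-n}\binom nk$ and then uses i.i.d. draws from $H_k$. The *odd* market does the same with odd $k$. Both have $P_T=0$ and $Q_T\le(N-1)nd$. We take $N=\min\{T,1+\lfloor Q/(nd)\rfloor\}$.

**Indistinguishability.** We can write $H_k=(1+kaS)H_0$. Here $S=-1$ on the top interval, $S=0$ on the window, and $S$ is $\alpha$ divided by the $H_0$-mass of the bottom interval on that interval. Under $H_0$, we have $\mathbb ES=0$ and $\mathbb ES^2\le3\alpha$.

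The likelihood ratio of a block is $\sum_j(ka)^jS_j$, where $S_j$ is the $j$th elementary symmetric polynomial in the values $S(U_t)$. By orthogonality,
$$\mathbb ES_j^2\le(3\alpha L)^j/j!\le(3e\alpha L/j)^j.$$
The even and odd laws of $k$ have equal moments of every order below $n$, since an $n$th finite difference annihilates polynomials of lower degree. If $\alpha Lna^2\le1/36$, the total variation distance between the two block laws is therefore at most
$$\frac12\sum_{j\ge n}(na)^j(3e\alpha L/n)^{j/2}\le\frac12\sum_{j\ge n}2^{-j}=2^{-n}.$$
Over all blocks it is at most $N2^{-n}\le1/2$. The expected regrets in the two markets then sum to at least $c_0T$. Fixing the block indices gives an independent market with
$$\mathbb ER_T\ge adT/(8\pi^2).$$

**Choice of parameters.** Since $L\le2\max\{1,Tnd/Q\}$, the condition $\alpha Lna^2\le1/36$ holds whenever $a^2d\le Q/(72\alpha n^2T)$.

For (b), take $d=1/(6n)$ and $a=\min\{1/(6n),\sqrt{Q/(12\alpha nT)}\}$. The regret is at least $cn^{-2}\min\{T,\sqrt{TQ/\alpha}\}$.

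For (c), take $a=d=\min\{1/(6n),(Q/(72\alpha n^2T))^{1/3}\}$. The regret is at least $cn^{-2}\min\{T,T^{1/3}(Q/\alpha)^{2/3}\}$. In this case the density of $U$ lies in $[\alpha,3]$ throughout $[0,1]$, and its VaR lies in $[1/3,1/2]$. Formula (2) applies to every portfolio with $\bar f=12$, $\underline f=4\alpha/3$ and $d_0=1/12$, giving $K=18/\alpha$.

Together with C.1, this proves (b) and (c). ∎

## References

[Agapiou and Wang, 2024] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 2024.

[Baby and Wang, 2019] D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. In *NeurIPS*, 2019.

[Baby and Wang, 2022] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *AISTATS*, 2022.

[Boucheron et al., 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

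[Buchbinder et al., 2012] N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. In *COLT*, 2012.

[Cardoso and Xu, 2019] A. R. Cardoso and H. Xu. Risk-averse stochastic convex bandit. In *AISTATS*, 2019.

[Chen, 2026] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[Chen et al., 2026] C. Chen, J. Shen, Z. Deng, and L. Lei. Adversarially robust control of conditional value-at-risk via Rockafellar-Uryasev conformal inference. arXiv:2606.00320, 2026.

[Chiang et al., 2012] C.-K. Chiang et al. Online optimization with gradual variations. In *COLT*, 2012.

[Gerchinovitz et al., 2020] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 2020.

[Hall and Willett, 2013] E. Hall and R. Willett. Dynamical models and tracking regret in online convex programming. In *ICML*, 2013.

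[Hargé, 2004] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130:415–440, 2004.

[Jacobsen and Orabona, 2024] A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.

[Kyle, 1985] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

[Lepski et al., 1999] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[Levy et al., 2020] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. In *NeurIPS*, 2020.

[Li et al., 2026] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[Liang et al., 2021] Q. Liang, M. Zhu, X. Zheng, and Y. Wang. An adaptive news-driven method for CVaR-sensitive online portfolio selection in non-stationary financial markets. In *IJCAI*, 2021.

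[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[Rakhlin and Sridharan, 2013] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[Rockafellar and Uryasev, 2000] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[Uziel and El-Yaniv, 2018] G. Uziel and R. El-Yaniv. Growth-optimal portfolio selection under CVaR constraints. In *AISTATS*, 2018.

[van der Hoeven et al., 2018] D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. In *COLT*, 2018.

[van Erven et al., 2015] T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[Wang et al., 2024] S. Wang et al. Risk-averse learning with non-stationary distributions. arXiv:2404.02988, 2024.

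[Wang et al., 2025] S. Wang, Z. Wang, and K. H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.

[Zhang et al., 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[Zhang et al., 2023] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349, 2023.

[Zhang et al., 2025] Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616, 2025.
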